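\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=black]{hyperref}

\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\rank}{rank}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}


\begin{document}

\title[Stable recovery of Dirac combs]{The threshold for stable recovery of Dirac combs from incomplete Fourier data}
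\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f:\bZ_N^d\to\{0,1,\dots,q-1\}$ be a signal with arbitrary support, let $n=N^d$, and suppose that a proportion $\theta$ of its Fourier coefficients is observed with noise. We show that for random frequencies, stable recovery of all such signals becomes possible at
$$\theta=\frac{\log q+O(\log\log (qn))}{\log(q\sqrt n)},$$
provided that a few frequencies of small order are also observed. Above this density, the admissible noise per coefficient is asymptotically the same as with complete data. Below it, no choice of frequencies achieves this. In particular, all binary signals survive the loss of all but $O(n\log\log n/\log n)$ random frequencies. For $d=1$ and $N$ prime, we also show that \emph{every} set of frequencies of positive density containing zero stably determines almost every signal, and that a vanishing proportion of random frequencies determines, with polynomial stability, all Dirac combs of bounded complexity with unknown complex values. The proofs rest on a counting form of the uncertainty principle, which we derive from the reverse Minkowski theorem.
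\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $f:\bZ_N^d\to\bC$ be a signal, put $n=N^d$, and suppose that the coefficients
$$\widehat f(m)=N^{-d}\sum_{x\in\bZ_N^d}\chi(-x\cdot m)f(x),\qquad \chi(t)=e^{2\pi it/N},$$
are lost for $m\in S$ and observed on the complement $\Omega$ of $S$. By the work of Matolcsi and Sz\H{u}cs \cite{MS73} and of Donoho and Stark \cite{DS89}, the loss can be repaired if $|\operatorname{supp}f|\cdot|S|<n/2$. In order to reach signals of large support, Garza, Gurevich, Iosevich, Mayeli, Nguyen and Shaffer \cite{GGIMNS} studied \emph{Dirac combs of complexity $\gamma$}, that is, signals $f=\sum_{i=1}^\gamma a_i1_{A_i}$ with disjoint sets $A_i$. If the values come from a known $\delta$-separated alphabet bounded by $M$, one of their recovery conditions is
\begin{equation}\label{old}
|A_1|\cdot|S|<\frac{n}{2\gamma}\cdot\frac{\delta}{M},
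\end{equation}
where $A_1$ is the level set carrying the most $\ell^1$ mass. Related conditions for quantized signals appear in \cite{IM25,BDI25}. Condition \eqref{old} is still a sparsity assumption. For a binary signal with as many ones as zeros, it does not allow a single frequency to be lost.

How many frequencies can be lost if we assume only that the signal takes few values? With exact data this is an algebraic question. Levinson and Viviano \cite{LV25} showed that an integer-valued signal is determined by one coefficient from each Galois orbit of frequencies, which means two coefficients when $d=1$ and $N$ is prime. These must, however, be known to exponential precision. The question of stability was raised for binary signals by Levinson and Markel \cite{LM20}, and the precision needed by lattice algorithms is predicted and tested numerically in \cite{LV26}. The theorems of Cand\`es, Romberg and Tao \cite{CRT06,CT06} on random frequencies require sparsity or compressibility. For dense binary signals, the natural convex relaxation needs half of the measurements \cite{DT10}.

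In this paper we answer the question for noisy data and random losses. A signal with values in $\{0,\dots,q-1\}$ carries $n\log_2q$ bits. A typical unnormalized Fourier coefficient has size about $q\sqrt n$, so at unit precision one needs a proportion
$$\theta_*=\frac{\log q}{\log(q\sqrt n)}$$
of the coefficients. Our main result, Theorem \ref{main}, says that a random set of density $\theta_*+O(\log\log(qn)/\log(qn))$ suffices, for all signals at once, and that it tolerates asymptotically as much noise per coefficient as complete data do. Theorem \ref{typical} replaces the random set by an arbitrary one and treats almost all signals. Theorem \ref{unknown} treats Dirac combs whose values are unknown and need not be separated.

For binary signals and matrices with independent random entries, the corresponding statement is the coin weighing theorem of Erd\H{o}s and R\'enyi \cite{ER63}. It is proved by a union bound over the differences $h=f-g$, using the fact that a dense $h$ passes a random test with probability $O(n^{-1/2})$. This argument is not available for Fourier measurements. There are only $n$ tests, and the usual algebraic norm bound guarantees only that a proportion of about $1/\log n$ of them detects a given $h$.

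We prove instead a deterministic bound on the \emph{number} of integer-valued functions whose Fourier transform is small on $\Omega$ (Theorem \ref{count}). These functions are short vectors in a lattice of the kind used in \cite{LV26}. By the reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{RS24}, many short vectors force a dense sublattice. By the theory of Stuhler \cite{St76} and Grayson \cite{Gr84}, this sublattice may be taken translation invariant, and the determinants of invariant sublattices can be estimated directly. The few remaining differences are then eliminated by a small number of further random frequencies. Stability and reverse Minkowski inequalities have also been combined in the study of random cyclotomic module lattices \cite{CGM26}, and lattice point counts averaged over all cyclotomic ideal lattices are obtained in \cite{GV24}.

\section{Notations and Preliminaries}

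We write $G=\bZ_N^d$ with $N\ge2$, $\|f\|^2=\sum_{x}|f(x)|^2$, and $\wt f=n\widehat f$. Logarithms are natural. For $A\subset G$, let
$$P_Af(x)=\sum_{m\in A}\chi(x\cdot m)\widehat f(m),\qquad\text{so that}\qquad \|P_Af\|^2=\frac1n\sum_{m\in A}|\wt f(m)|^2 .$$
The \emph{spectrum} of $f$ is the support of $\widehat f$. Sets of observed frequencies are always \emph{symmetric}, meaning that $\Omega=-\Omega$. For real signals this is no restriction, since $\widehat f(m)$ determines $\widehat f(-m)$.

\begin{definition}
The \emph{orbit} of $m\in G$ is $\{bm:b\in\bZ_N^\times\}$. Let $0<\theta\le1$. A symmetric set $\Omega$ is \emph{$\theta$-dense} if $|\Omega\cap O|\ge\theta|O|$ for every orbit $O$. A \emph{$\theta$-random set} is formed by including each pair $\{m,-m\}$ independently with probability $\theta$.
\end{definition}

If $d=1$ and $N$ is prime, then $\Omega$ is $\theta$-dense as soon as it contains $0$ and at least $\theta(N-1)$ other frequencies. In general, at most $k^d$ frequencies have order $k$, and their orbits have size $\varphi(k)\ge\sqrt{k/2}$. Hence
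\begin{equation}\label{short}
\text{at most $(2s^2)^{d+1}$ frequencies lie in orbits of size at most $s$.}
\end{equation}
If $h:G\to\bZ$, then $\wt h(m)$ is an algebraic integer, and the Galois automorphism $\chi(1)\mapsto\chi(b)$ maps it to $\wt h(bm)$. In particular, the spectrum of $h$ is a union of orbits.

We use Chernoff's inequality in the following form. If $X$ is a sum of independent random variables with values in $[0,b]$ and $\mathbb{E}X\ge\mu>0$, then
\begin{equation}\label{chernoff}
\bP\big(X\le(1-\eta)\mu\big)\le\exp\big(-\eta^2\mu/(2b)\big),\qquad 0<\eta<1 .
\end{equation}

Let $\Lambda$ be a lattice with a positive definite quadratic form $Q$. For a sublattice $E$ of any rank, $\det_QE$ is its covolume in its linear span, and $\det_Q\{0\}=1$. We omit $Q$ when it is $\|\cdot\|^2$. We call $E$ \emph{primitive} if $\Lambda/E$ is torsion free. Put $t_k=10(\log k+2)$.

\begin{theorem}[Reverse Minkowski theorem, \cite{RS24}]\label{RM}
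If $\rank\Lambda\le k$ and $\det_QE\ge1$ for every sublattice $E\subset\Lambda$, then
$$\sum_{v\in\Lambda}\exp\big(-\pi t_k^2Q(v)\big)\le\frac32 .$$
\end{theorem}

The first assertion of the next lemma is standard \cite{St76,Gr84}. We include its short proof.

\begin{lemma}\label{canonical}
Let a group act on $(\Lambda,Q)$ by linear isometries, let $\rank\Lambda\le k$, and let $T>0$. The function $\nu(E)=T^{-\rank E}\det_QE$ attains its minimum over all sublattices at a primitive invariant sublattice $E_*$. For every $r>0$, the vectors $v\in\Lambda$ with $Q(v)\le r^2$ lie in at most $\frac32\exp(\pi t_k^2r^2/T^2)$ cosets of $E_*$.
\end{lemma}

\begin{proof}
The determinant of a sublattice of rank $j$ is the length of a vector in the lattice $\bigwedge^j\Lambda$, so the minimum is attained. Every minimizer is primitive. Orthogonal projection maps the quotient lattice $E'/(E\cap E')$ bijectively onto $(E+E')/E$ without increasing lengths, and therefore
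$$\nu(E+E')\,\nu(E\cap E')\le\nu(E)\,\nu(E').$$
Thus the sum of two minimizers is a minimizer. It follows that there is a unique minimizer $E_*$ of largest rank, and by uniqueness it is invariant.

Identify $\Lambda/E_*$ with the projection of $\Lambda$ orthogonally to $E_*$. A sublattice $E'/E_*$ of rank $j$ has determinant $\det_QE'/\det_QE_*\ge T^j$. The second assertion follows from Theorem \ref{RM}, applied to this quotient with the form $Q/T^2$.
\end{proof}

\section{Main Results}

\begin{definition}[Quantized Dirac combs]
For an integer $q\ge2$, let $\cD_q$ be the set of all signals $f:G\to\{0,1,\dots,q-1\}$, and put
$$\Delta_q(\Omega)=\min\big\{\|P_\Omega(f-g)\|:\ f,g\in\cD_q,\ f\ne g\big\}.$$
\end{definition}

After an affine change of values, this covers the combs with values in $\delta\bZ\cap[-M,M]$ from \cite{GGIMNS}. The number $\Delta_q(\Omega)$ measures exactly how much noise can be tolerated. If $y=P_\Omega f+e$ with $\|e\|<\Delta_q(\Omega)/2$, then $f$ is the unique minimizer of $\|P_\Omega g-y\|$ over $g\in\cD_q$. If noise of norm $\Delta_q(\Omega)/2$ is allowed, then two signals can produce the same data.

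We begin with the limits that apply to every set of frequencies.

\begin{proposition}\label{upper}
If $\Omega$ is symmetric and $|\Omega|=\theta n>0$, then
$$\Delta_q(\Omega)\le\sqrt\theta\,\min\big\{1,\ 6q\sqrt n\,q^{-1/\theta}\big\}.$$
\end{proposition}

\begin{proof}
Two signals that differ by $1$ at a single point give the first bound. For the second, assume $\Delta=\Delta_q(\Omega)>0$ and let $f$ be uniform in $\cD_q$. The mean of $\|P_\Omega(f-\frac{q-1}2)\|^2$ is $\theta n(q^2-1)/12$. So at least $q^n/2$ of the points $P_\Omega f$ lie in a ball of radius $r=q\sqrt{\theta n/6}$ in a real space of dimension $\theta n$. Comparing volumes, we get $1+2r/\Delta\ge y$, where $y=(2^{-1/n}q)^{1/\theta}$. Since $y\ge\sqrt2$ and $y\ge q^{1/\theta}/2$, we have $y-1\ge q^{1/\theta}/7$. Hence $\Delta\le14rq^{-1/\theta}$.
\end{proof}

The classical uncertainty principle says that no sparse function has its Fourier transform concentrated on a small set. Our substitute says that few integer-valued functions have their Fourier transform concentrated off $\Omega$, even when the complement of $\Omega$ is almost all of $G$.

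\begin{theorem}[Counting Uncertainty Principle]\label{count}
Let $\Omega$ be $\theta$-dense, let $W\ge1$, and put $Q(h)=\|h\|^2+W\|P_\Omega h\|^2$. Let $U$ be a nonempty union of orbits, and let $\Lambda_U$ be the lattice of functions $h:G\to\bZ$ with spectrum in $U$. Then
$$\sum_{h\in\Lambda_U\setminus\{0\}}\exp\Big(-\pi t_n^2\,\frac{|U|}{n}\,\frac{Q(h)}{W^{\theta}}\Big)\le\frac12 .$$
\end{theorem}

For example, take $U=G$ and $W=n$. Of the $3^n$ functions with values in $\{-1,0,1\}$, at most $\exp(O(n^{1-\theta}\log^2n))$ satisfy $|\wt h|\le1$ on $\Omega$.

\subsection{Recovery of All Signals from Random Frequencies}

Put $\ell=\log(qn)$, and let $Z$ be the union of the orbits of size less than $\ell^{50d}$. By \eqref{short}, $|Z|\le\ell^{O_d(1)}$. If $N$ is prime and $N-1\ge\ell^{50d}$, then $Z=\{0\}$. We assume that $Z$ is observed. Some assumption of this kind is needed, since without the zero frequency even constant signals cannot be distinguished.

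\begin{theorem}[Stable Recovery without Sparsity]\label{main}
There is an absolute constant $n_0$ with the following property. Let $n=N^d\ge n_0$, $q\ge2$ and $1/\ell\le\theta\le1$. Let $R$ be a $\theta$-random set and $\Omega=Z\cup R$. Then with probability at least $1-1/n$,
\begin{equation}\label{mainineq}
\Delta_q(\Omega)\ge\sqrt\theta\,\min\Big\{1-\frac1\ell,\ q\sqrt n\,(q\ell^6)^{-1/\theta}\Big\}.
\end{equation}
\end{theorem}

Comparing with Proposition \ref{upper}, we obtain the threshold.

\begin{corollary}[Recovery Threshold]\label{threshold}
Fix $d$, $A>0$ and $0<\eta<1$. Let $N\to\infty$ with $2\le q\le n^A$, and put $\theta_*=\log q/\log(q\sqrt n)$.
\begin{enumerate}
\item If $\theta_*+6\log\ell/\log(q\sqrt n)\le\theta\le1$, then with probability $1-o(1)$ the set $\Omega$ of Theorem \ref{main} satisfies $|\Omega|=(1+o(1))\theta n$ and
$$\min_{f\ne g\in\cD_q}\Big(\frac1{|\Omega|}\sum_{m\in\Omega}|\wt f(m)-\wt g(m)|^2\Big)^{1/2}=1-o(1).$$
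\item For every symmetric $\Omega$ with $0<|\Omega|\le(1-\eta)\theta_*n$, this minimum is at most $6n^{-\eta/2}$.
\end{enumerate}
\end{corollary}

\begin{remark}
For $\Omega=G$ the minimum in (1) equals $1$. The two parts match to a factor $1+o(1)$ whenever $\log q/\log\log n\to\infty$. For instance, if $q=n^a$, there is a sharp transition at $\theta=2a/(2a+1)$. For binary signals, $(12+o(1))\,n\log\log n/\log n$ random frequencies suffice, and order $n/\log n$ are necessary. We have not been able to remove the factor $\log\log n$ for random frequencies; see Theorem \ref{design} for a structured set without it.
\end{remark}

\subsection{Recovery of Almost All Signals from Arbitrary Frequencies}

If we give up a small proportion of the signals, the observed set need not be random, and the noise may have any size.

\begin{theorem}\label{typical}
Let $\Omega$ be any $\theta$-dense set, and let $\lambda\ge1$. For all $f\in\cD_q$ outside a set of proportion at most $2^{-\lambda}$,
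$$\|f-g\|\le\big(3\sqrt\lambda\,t_nq\big)^{1/\theta}\,\|P_\Omega(f-g)\|\qquad\text{for every }g\in\cD_q .$$
\end{theorem}

For such $f$, any least squares solution $g\in\cD_q$ for the data $P_\Omega f+e$ satisfies $\|f-g\|\le2(3\sqrt\lambda\,t_nq)^{1/\theta}\|e\|$. Thus, for $d=1$ and $N$ prime, an adversary may delete any $99\%$ of the nonzero frequencies, and almost every binary signal remains recoverable with a stability constant polylogarithmic in $N$.

\subsection{Dirac Combs with Unknown Values}

In the next result the two signals may have different alphabets, and the parameters $\delta$ and $M$ play no role.

\begin{theorem}\label{unknown}
For every $\gamma$ there is a constant $C_\gamma$ with the following property. Let $d=1$, let $N\ge C_\gamma$ be prime, and let $\log\log N/\log N\le\theta\le1$. Let $R$ be a $\theta$-random set and $\Omega=\{0\}\cup R$. With probability at least $1-1/N$, all Dirac combs $f,g:\bZ_N\to\bC$ of complexity at most $\gamma$ satisfy
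$$\|f-g\|\le N^{C_\gamma}\|P_\Omega(f-g)\| .$$
\end{theorem}

By Proposition \ref{upper} with $q=2$, such an inequality requires density at least $c_\gamma/\log N$.

\subsection{The Least Number of Frequencies for a Fixed Alphabet}

When the frequencies can be chosen, the order of magnitude in Proposition \ref{upper} is attained for bounded $q$ as well. Here Theorem \ref{count} is replaced by a prediction argument. The idea goes back to Szeg\H{o} (see \cite{BSW17}), and its quantitative form is modeled on the bound of Borwein and Erd\'elyi \cite{BE97} for Littlewood-type polynomials on arcs.

\begin{theorem}\label{design}
Fix $q$, let $d=1$, and let $N$ be a sufficiently large prime. Let $I=\{m:|m|\le32qN/\log N\}$, and let $R$ be a $(1/\log N)$-random set. With probability at least $1-1/N$, the set $\Omega=I\cup R$ has $O_q(N/\log N)$ elements and $\Delta_q(\Omega)\ge(2\log N)^{-1/2}$.
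\end{theorem}

For this set, the minimum in Corollary \ref{threshold} is bounded below by a positive constant depending only on $q$.

\begin{remark}
These results concern the information contained in the data. The decoder is a least squares search, and we do not claim that it runs in polynomial time.
\end{remark}

\section{Proof of Theorems}

We first record two consequences of integrality.

\begin{lemma}\label{minor}
\textup{(a)} Let $E\subset\bZ^G$ be a translation invariant lattice of rank $u\ge1$. Its complex span consists of all functions with spectrum in $U$, for a union of orbits $U$ with $|U|=u$, and $(\det E)^2\ge(n/u)^u$.

\textup{(b)} If $h:G\to\bZ$ has spectrum $U$ and $|U|=u\ge1$, then $\prod_{m\in U}|\wt h(m)|\ge(n/u)^u$.
\end{lemma}

\begin{proof}
A translation invariant subspace of $\bC^G$ is spanned by characters. In (a), the set $U$ of their frequencies is the union of the spectra of the elements of $E$, so it is a union of orbits.

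In both parts, let $\Psi$ be the $n\times u$ matrix with entries $n^{-1/2}\chi(x\cdot m)$, $m\in U$. Its columns are orthonormal and its rows have length $\sqrt{u/n}$. By Hadamard's inequality, each of its $u\times u$ minors has modulus at most $(u/n)^{u/2}$.

For (a), a basis of $E$ forms an integer matrix $\Psi C$ with $|\det C|=\det E$. This matrix has a nonzero $u\times u$ minor, so $1\le(u/n)^{u/2}\det E$.

For (b), the integer matrix $(h(x-y))_{x,y}$ equals $\Psi D\Psi^*$, where $D$ is diagonal with entries $\wt h(m)$. It has a nonzero $u\times u$ minor, so $1\le(u/n)^u|\det D|$.
\end{proof}

The next lemma says that almost one unit of the energy of $h$ is spread thinly over its spectrum.

\begin{lemma}\label{spread}
Let $h:G\to\bZ$ be nonzero with $|h|\le q$, and let its spectrum have size $u$. There is a nonnegative measure $\mu_h$ on $G$ such that, for all $A\subset G$ and $m\in G$,
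$$\mu_h(A)\le\|P_Ah\|^2,\qquad \mu_h(\{m\})\le\frac{4\ell^3}{u},\qquad \mu_h(G)\ge1-\frac1{2\ell^2}.$$
\end{lemma}

\begin{proof}
Let $K=4\ell^3$. For $m$ in the spectrum $U$, put
$$Y_m=\big(u|\wt h(m)|/n\big)^2,\qquad X_m=\min(Y_m,K),\qquad \mu_h(\{m\})=X_m/u,$$
and let $\mu_h$ vanish off $U$. The second property is clear, and the first follows from $Y_m/u\le|\wt h(m)|^2/n$.

We have $Y_m\le(uq)^2\le e^{2\ell}$. Considering the cases $Y_m\le K$ and $Y_m>K$ separately, we obtain
$$\log Y_m\le X_m-1+2\ell X_m/K .$$
By Lemma \ref{minor}(b), the average of the left side over $U$ is nonnegative. Hence $(1+2\ell/K)\mu_h(G)\ge1$, which gives the third property.
\end{proof}

\subsection{Proof of Theorem \ref{count}}

Translations act on $(\Lambda_U,Q)$ by isometries. Put $T^2=nW^\theta/|U|$. Let $E\subset\Lambda_U$ be a nonzero invariant sublattice, and let $U'\subset U$ be the union of orbits given by Lemma \ref{minor}(a). On the span of $E$, the form $Q$ has the eigenvalue $1+W$ with multiplicity $|\Omega\cap U'|$, and its other eigenvalues equal $1$. Since $|\Omega\cap U'|\ge\theta|U'|$,
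$$({\det}_QE)^2=(\det E)^2(1+W)^{|\Omega\cap U'|}\ge\Big(\frac{nW^\theta}{|U'|}\Big)^{|U'|}\ge T^{2\rank E}.$$
By Lemma \ref{canonical}, the inequality $\det_QE\ge T^{\rank E}$ then holds for every sublattice, invariant or not. Apply Theorem \ref{RM} to the form $Q/T^2$ and remove the term $h=0$. \qed

\subsection{Proof of Theorem \ref{main}}

Since $\ell\ge\log n_0$, we may assume that $\ell$ is larger than any given absolute constant. Put
$$\varepsilon=\frac1\ell,\qquad\theta_1=\frac{\varepsilon\theta}2,\qquad\theta_0=\theta-\theta_1,\qquad\theta'=(1-\varepsilon)\theta,\qquad W=(q^2\ell^{11})^{1/\theta'} .$$
Note that $\theta_1\ge1/(2\ell^2)$. As $q^{\varepsilon}\le e$, we have $(q^2\ell^{11})^{1+2\varepsilon}\le q^2\ell^{12}$, so $W\le(q\ell^6)^{2/\theta}$.

If \eqref{mainineq} fails, there is a nonzero $h:G\to\bZ$ with $|h|\le q$ and
\begin{equation}\label{bad}
\|P_\Omega h\|^2\le\min\big\{(1-\varepsilon)\theta,\ q^2n/W\big\}.
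\end{equation}
Since $\|h\|\ge1$, the spectrum of $h$ is not contained in $Z$. It therefore contains an orbit outside $Z$, and its size $u(h)$ is at least $\ell^{50d}$.

\medskip
\noindent\emph{Step 1: splitting the random set.} Place each pair $\{m,-m\}\subset R$ independently in $R_1$ with probability $\varepsilon/2$, and otherwise in $R_0$. Then $R_0$ is $\theta_0$-random. Given $R_0$, the remaining pairs of $G$ belong to $R_1$ independently with probability $\theta_1/(1-\theta_0)$.

Put $\Omega_0=Z\cup R_0$. Let $\cL$ be the list of all $h:G\to\bZ$ with $|h|\le q$ and $u(h)\ge\ell^{50d}$ that satisfy \eqref{bad} with $\Omega_0$ in place of $\Omega$. This list depends only on $R_0$. Let $B$ be the event that
$$\mu_h(R_1)\le(1-\varepsilon/2)\theta_1\quad\text{for some }h\in\cL .$$

Fix a set $R$ for which \eqref{mainineq} fails, and fix $h$ as in \eqref{bad}. Then $h\in\cL$ for every splitting of $R$. The mean of $\mu_h(R_1)$ over the splitting is $(\varepsilon/2)\mu_h(R)\le(1-\varepsilon)\theta_1$. By Markov's inequality, $B$ has conditional probability at least $1-\frac{1-\varepsilon}{1-\varepsilon/2}\ge\varepsilon/2$. Hence
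\begin{equation}\label{reduce}
\bP\big(\text{\eqref{mainineq} fails}\big)\le2\ell\,\bP(B).
\end{equation}

\medskip
\noindent\emph{Step 2: the list is short.} We have $(1-\varepsilon/2)\theta_0\ge\theta'$ and $\theta_0\ge1/(2\ell)$. By \eqref{chernoff}, an orbit $O$ outside $Z$ satisfies $|R_0\cap O|<\theta'|O|$ with probability at most $\exp(-|O|/(32\ell^3))$. So $\Omega_0$ is $\theta'$-dense except with probability $n\exp(-\ell^{47}/32)$. Fix $R_0$ for which it is $\theta'$-dense.

Every $h\in\cL$ satisfies $\|h\|^2+W\|P_{\Omega_0}h\|^2\le2q^2n$. Also $W^{\theta'}=q^2\ell^{11}$ and $t_n\le11\ell$. By Theorem \ref{count}, the number of $h\in\cL$ with a given spectrum of size $u$ is at most
$$\exp\big(2\pi t_n^2u\ell^{-11}\big)\le\exp\big(761u\ell^{-9}\big).$$
Next we count the possible spectra of size $u\ge\ell^{50d}$. By \eqref{short}, there are at most $(2\ell^{20})^{d+1}\le\ell^{41d}\le u\ell^{-9}$ orbits of size at most $\ell^{10}$. A spectrum of size $u$ contains at most $u\ell^{-10}$ larger orbits. So there are at most
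$$2^{u\ell^{-9}}(n+1)^{u\ell^{-10}}\le\exp(2u\ell^{-9})$$
possible spectra. Altogether,
\begin{equation}\label{list}
\#\{h\in\cL:u(h)=u\}\le\exp\big(800u\ell^{-9}\big).
\end{equation}

\medskip
\noindent\emph{Step 3: the set $R_1$ detects the whole list.} For $h\in\cL$, Lemma \ref{spread} gives $\mu_h(R_0)\le(1-\varepsilon)\theta$, and hence
$$\mu_h(G\setminus R_0)\ge1-\theta_1-(1-\varepsilon)\theta=1-\theta_0 .$$
Given $R_0$, the variable $\mu_h(R_1)$ therefore has mean at least $\theta_1$. It is a sum of independent terms in $[0,8\ell^3/u(h)]$, one for each pair. By \eqref{chernoff},
$$\bP\big(\mu_h(R_1)\le(1-\varepsilon/2)\theta_1\,\big|\,R_0\big)\le\exp\Big(-\frac{u(h)}{128\ell^7}\Big).$$
Together with \eqref{list}, this gives
$$\bP(B)\le n\exp\Big(-\frac{\ell^{47}}{32}\Big)+\sum_{\ell^{50}\le u\le n}\exp\Big(\frac{800u}{\ell^9}-\frac{u}{128\ell^7}\Big)\le\exp(-\ell^{40}).$$
Since $n\le e^\ell$, the theorem follows from \eqref{reduce}. \qed

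\subsection{Proof of Corollary \ref{threshold}}

The minimum in the statement is $\sqrt{n/|\Omega|}\,\Delta_q(\Omega)$. The hypothesis of (1) says that $(q\ell^6)^{1/\theta}\le q\sqrt n$, and it implies $\theta\ge1/\ell$. So Theorem \ref{main} gives $\Delta_q(\Omega)\ge(1-1/\ell)\sqrt\theta$. We have $|Z|=o(\theta n)$, and $|R|=(1+o(1))\theta n$ with probability $1-o(1)$ by Chebyshev's inequality. With the first bound in Proposition \ref{upper}, this proves (1).

In (2), the density $\theta=|\Omega|/n$ satisfies $q^{1/\theta}\ge(q\sqrt n)^{1+\eta}$, and we use the second bound in Proposition \ref{upper}. \qed

\subsection{Proof of Theorem \ref{typical}}

Apply Theorem \ref{count} with $U=G$ and $W=(3\sqrt\lambda\,t_nq)^{2/\theta}$. Since $\pi/9<1/2$,
$$\sum_{h\ne0}\exp\Big(-\frac{Q(h)}{2\lambda q^2}\Big)\le\frac12 .$$
If the conclusion fails for $f$, then $f+h\in\cD_q$ for some integer-valued $h$ with $W\|P_\Omega h\|^2<\|h\|^2$. Such an $h$ is nonzero and has $Q(h)\le2\|h\|^2$. For a fixed $h$ of this kind and $f$ uniform in $\cD_q$,
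$$\bP(f+h\in\cD_q)=\prod_{x}\Big(1-\frac{|h(x)|}q\Big)_+\le\exp\Big(-\frac{\|h\|^2}{q^2}\Big)\le\exp\Big(-\frac{Q(h)}{2q^2}\Big).$$
We sum over $h$ and use the inequality $\sum x_h^\lambda\le(\sum x_h)^\lambda$ for $x_h\ge0$. The probability of failure is at most $2^{-\lambda}$. \qed

\subsection{Proof of Theorem \ref{unknown}}

Fix $1\le s\le2\gamma$, and assume that $N$ is large in terms of $\gamma$. Let $L$ be the lattice of functions $\bZ_N\to\bZ$ with sum zero. Let $\cV$ be the set of $v=(v_1,\dots,v_s)\in L^s$ whose components are linearly independent and take values in $\{-1,0,1\}$. For $a\in\bR^s$ write $a\cdot v=\sum a_iv_i$. Put
$$\beta=N^{-3s-2},\qquad W=\beta^{-2}N^{50s^2(s+1)},\qquad T=(\log N)^3,\qquad\kappa=\frac{\theta(N-1)}{8s(s+1)} .$$
The main task is to show that, for each fixed unit vector $a\in\bR^s$,
\begin{equation}\label{fixeda}
\bP\big(\|P_R(a\cdot v)\|^2\le1/W\text{ for some }v\in\cV\big)\le\exp(-c_sN/\log N).
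\end{equation}
Dense sublattices may now exist, because the $a_i$ may satisfy approximate linear relations. We remove them in at most $s$ rounds.

We may assume that $R$ contains independent $\frac{\theta}{s+1}$-random sets $R_1,\dots,R_{s+1}$. By \eqref{chernoff}, a fixed symmetric set $A$ of at least $(N-1)/(4s)$ nonzero frequencies satisfies
\begin{equation}\label{hit}
\bP(|A\cap R_j|\le\kappa)\le e^{-\kappa/8}.
\end{equation}

\medskip
\noindent\emph{Step 1: a single vector.} We claim that each $v\in\cV$ satisfies
\begin{equation}\label{large}
|a\cdot\wt v(m)|\ge N^{-3s}\quad\text{for at least $(N-1)/(2s)$ frequencies }m\ne0 .
\end{equation}
The vectors $\wt v(m)$, $m\ne0$, span $\bC^s$. Choose a basis $\wt v(m_1),\dots,\wt v(m_s)$, and for $b\in\bZ_N^\times$ let $X_b$ be the matrix with rows $\wt v(bm_i)$. The numbers $\det X_b$ are the Galois conjugates of a nonzero algebraic integer, so their product has modulus at least $1$. Each $X_b$ has operator norm at most $sN$. Hence $|\det X_b|\ge(sN)^{-s}$ for at least half of the $b$. For these $b$, the least singular value of $X_b$ is at least $(sN)^{1-2s}$, so $|a\cdot\wt v(bm_i)|\ge N^{-3s}$ for some $i$. Each frequency equals $bm_i$ for only $s$ pairs $(b,i)$, and \eqref{large} follows.

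\medskip
\noindent\emph{Step 2: a chain of sublattices.} Let $E\subset L^s$ be a translation invariant sublattice. For $m\ne0$, let $E(m)\subset\bC^s$ be the span of $\{\wt v(m):v\in E\}$. The complex span of $E$ is the orthogonal sum of the spaces $\{x\mapsto\chi(xm)z:z\in E(m)\}$. Galois automorphisms preserve the vanishing of minors, so $k(E)=\dim E(m)$ does not depend on $m$. Thus $\rank E=(N-1)k(E)$. Put
$$\alpha_m(E)=\max\{|a\cdot z|:z\in E(m),\ |z|\le1\}.$$
Since $a$ is real, $\alpha_{-m}(E)=\alpha_m(E)$. Call $E$ \emph{visible} if $\alpha_m(E)>\beta$ for more than $(N-1)/(4s)$ frequencies $m\neq0$. The zero lattice is not visible.

Consider the translation invariant forms $Q_j(v)=\sum_i\|v_i\|^2+W\|P_{R_j}(a\cdot v)\|^2$. They are block diagonal in the decomposition above, and $\det E\ge1$, so
\begin{equation}\label{blocks}
({\det}_{Q_j}E)^2\ge\prod_{m\in R_j\setminus\{0\}}\big(1+W\alpha_m(E)^2\big).
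\end{equation}
Define $L^s=E_0\supset E_1\supset\dots\supset E_s$ as follows. If $E_{j-1}$ is not visible, put $E_j=E_{j-1}$. Otherwise, let $E_j$ be the sublattice $E_*$ given by Lemma \ref{canonical} for $(E_{j-1},Q_j)$ and $T$.

The set $R_j$ is independent of $E_{j-1}$. If $E_{j-1}$ is visible, then by \eqref{hit} and \eqref{blocks}, except with probability $e^{-\kappa/8}$,
$$({\det}_{Q_j}E_{j-1})^2\ge(W\beta^2)^\kappa\ge\exp\big(\tfrac{50}8s(N-1)\log\log N\big)>T^{2s(N-1)} .$$
In this case $\nu(E_{j-1})>1=\nu(\{0\})$. So $E_j$ is a proper primitive sublattice of $E_{j-1}$, and $k(E_j)<k(E_{j-1})$. Since $k(E_0)=s$, the lattice $E_s$ is not visible, except with probability $se^{-\kappa/8}$. Fix $R_1,\dots,R_s$ for which it is not visible.

\medskip
\noindent\emph{Step 3: counting cosets.} Let $F$ be the set of $v\in\cV$ with $\|P_{R_j}(a\cdot v)\|^2\le1/W$ for all $j\le s$. For $v,v'\in F$ and $j\le s$, we have $Q_j(v-v')\le8sN$. By Lemma \ref{canonical}, the elements of $F$ in one coset of $E_{j-1}$ lie in at most $\exp(O_s(N/\log^4N))$ cosets of $E_j$. Hence $F$ meets at most $\exp(O_s(N/\log^4N))$ cosets of $E_s$.

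Choose a representative $v\in F$ of each such coset. By \eqref{large}, the symmetric set
$$A_v=\{m\ne0:\ |a\cdot\wt v(m)|\ge N^{-3s},\ \alpha_m(E_s)\le\beta\}$$
has at least $(N-1)/(4s)$ elements. Let $m\in A_v$, and let $v'\in F$ lie in the coset of $v$. Then $\wt v'(m)-\wt v(m)$ belongs to $E_s(m)$ and has length at most $2\sqrt sN$. Therefore
$$|a\cdot\wt v'(m)|\ge N^{-3s}-2\sqrt sN\beta\ge\tfrac12N^{-3s}.$$
So if $R_{s+1}$ meets $A_v$, then $\|P_R(a\cdot v')\|^2\ge\frac14N^{-6s-1}>1/W$ for all these $v'$. By \eqref{hit}, the probability in \eqref{fixeda} is at most
$$\big(s+\exp(O_s(N/\log^4N))\big)e^{-\kappa/8}.$$
This proves \eqref{fixeda}.

\medskip
\noindent\emph{Step 4: all alphabets at once.} For $v\in\cV$ we have $\|a\cdot v\|\le\sqrt{sN}\,|a|$. Apply \eqref{fixeda} to each point of a net of mesh $(4sNW)^{-1/2}$ in the unit sphere. Such a net can be chosen with $N^{O_s(1)}$ points. With probability at least $1-1/N$, we obtain
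\begin{equation}\label{alla}
\|P_R(a\cdot v)\|\ge\frac{|a|}{2\sqrt W}\ge\frac{\|a\cdot v\|}{2\sqrt{sNW}}
\end{equation}
for all $s\le2\gamma$, all $a\in\bR^s$ and all $v\in\cV$.

Let $h$ be the real or imaginary part of $f-g$. It is a real combination of at most $2\gamma$ indicator functions, and $\|P_\Omega h\|\le\|P_\Omega(f-g)\|$ because $\Omega$ is symmetric. Put $Dh(x)=h(x+1)-h(x)$. The operator $D$ maps indicator functions to elements of $L$ with values in $\{-1,0,1\}$. So $Dh$ is either zero or of the form $a\cdot v$ as in \eqref{alla}. Finally,
$$\|h\|\le\|P_{\{0\}}h\|+N\|Dh\|\qquad\text{and}\qquad\|P_RDh\|\le2\|P_\Omega h\| .$$
With \eqref{alla}, these give $\|h\|\le N^{O_\gamma(1)}\|P_\Omega h\|$. \qed

\subsection{Proof of Theorem \ref{design}}

Put $\sigma=50q/\log N$ and $H=\lceil q/\sigma^2\rceil$, and let
$$\phi(z)=\left(\frac{\sin\big(\sigma\sqrt{z^2-H^2}\big)}{\sigma\sqrt{z^2-H^2}}\right)^4 .$$
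This is an even entire function of exponential type $4\sigma$, with $\phi(\pm H)=1$. For $j\ge1$ we have $|\phi(H+j)|\le(2\sigma^2Hj)^{-2}\le(2qj)^{-2}$. On $[-H,H]$ we have $|\phi|\le e^{4\sigma H}\le2N^{0.08}$. Thus, for large $N$,
$$(q-1)\sum_{|j|>H}|\phi(j)|<\frac14,\qquad\sum_{j\in\bZ}|\phi(j)|\le N^{1/10}.$$
By the Paley--Wiener theorem and Poisson summation, $\sum_j\phi(j)e^{-ij\omega}=0$ for $4\sigma<|\omega|\le\pi$. Hence the operator
$$\Phi h(x)=\sum_{j\in\bZ}\phi(j)h(x-H-j)$$
annihilates the frequencies outside $I$, and $\|\Phi h\|\le N^{1/10}\|P_Ih\|$.

Let $\cL$ be the list of all $h:\bZ_N\to\bZ$ with $|h|\le q-1$ and $\|P_Ih\|\le1$. For $h\in\cL$, there are at most $16N^{1/5}$ exceptional points $x$ with $|\Phi h(x)|\ge1/4$. At any other point, $h(x)$ is the unique integer nearest to
$$-\sum_{-H<j\le H}\phi(j)h(x-H-j),$$
which depends only on the preceding $2H$ values. So $h$ is determined by its first $2H$ values, its exceptional points, and its values at those points. It follows that
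$$|\cL|\le(2q)^{2H}(2qN)^{16N^{1/5}}\le\exp(N^{1/4}).$$

The spectrum of a nonconstant $h\in\cL$ has at least $N-1$ elements. By Lemma \ref{spread} and \eqref{chernoff},
$$\bP\Big(\|P_Rh\|^2\le\frac1{2\log N}\Big)\le\bP\Big(\mu_h(R)\le\frac1{2\log N}\Big)\le\exp\Big(-\frac{cN}{\log^4N}\Big).$$
We take a union bound over these $h$. Every other nonzero difference $h=f-g$ is either constant or outside $\cL$, and so has $\|P_Ih\|\ge1$. Finally, $|R|\le2N/\log N$ except with probability $\exp(-cN/\log N)$, by the upper tail bound for the binomial distribution. \qed

\end{document}
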